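# On Unavoidable Exponential Growth in the Exact Verification of Quantum Circuits with Level-Synchronized Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata-based verification of a quantum circuit is only as efficient as its largest intermediate automaton allows. For level-synchronized tree automata (LSTAs), qubit reordering, evaluation from both ends, and circuit rewriting have been proposed to keep that automaton small. We prove that no combination of these techniques suffices. For every $\varepsilon>0$ and infinitely many $n$, we give a specification of size $O(n)$ that is met by $O(n)$ gates. Every circuit of bounded-arity gates that meets it exactly, whatever its length and number of ancillas, reaches a set of states requiring LSTAs of size $\Omega(2^{(1/2-\varepsilon)n})$. The bound holds in every qubit order and for over-approximations, and it is optimal up to the constant in the exponent. For a second specification, of polynomial size and with transcendental phases, the growth occurs within a single state and extends to edge-valued decision diagrams. This second bound assumes algebraic gates of bounded arity and a circuit length below an exponential threshold. We show that a length restriction is necessary.

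## 1 Introduction

A quantum circuit is correct when it sends each state allowed by a precondition to a state allowed by a postcondition. *Level-synchronized tree automata (LSTAs)* describe such sets compactly [1]. An LSTA-based verifier pushes the precondition through the circuit and ends with an inclusion test, so it must store an automaton for each intermediate set of states.

Blondin, Khoumsi-Kasmi, Pérez, and Suilen [5] proved that one gate can square the size of an LSTA in a fixed qubit order. To contain this growth, they propose a verifier that groups gates into blocks of small *forward-memory width*, reorders qubits, and works from both ends of the circuit. They also ask what can be gained by passing to an equivalent circuit. Their bounds leave room for such gains. For example, two consecutive Hadamard gates can create a large intermediate automaton, which disappears when the gates are canceled.

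Decision diagrams raise the same issue. Sistla et al. [12] observe experimentally that diagrams swell between a small input and a small output. Vinkhuijzen et al. [14] prove that one gate can enlarge an edge-valued decision diagram (EVDD) or a local invertible map decision diagram (LIMDD) exponentially, in every variable order. As in [5], it is the output of a prescribed gate that is large. Proof complexity bounds intermediate diagrams under dynamic reordering, but for a prescribed formula [9]. We know of no earlier lower bound in which the precondition and postcondition are both small and the circuit may be chosen freely.

**Contributions.** We prove such bounds unconditionally. The task is the final test of the Deutsch–Jozsa algorithm [7]: flip a flag on the uniform state, and leave balanced states unchanged. Throughout, a circuit must meet its specification exactly. Call a step *$q$-sparse* if every output amplitude depends on at most $q$ input amplitudes. Our results are as follows.

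1. For every $\varepsilon>0$ and infinitely many $n$, there is a specification of size $O(n)$, with three amplitudes, that is met by $2n+3$ gates. Every circuit of $q$-sparse steps meeting it, with $q\le 2^n$, reaches a set of states with at least $2^{(1/2-\varepsilon)n}/\sqrt{2q}$ distinct amplitudes (Theorem 3). Gate entries, length, and ancilla count are unrestricted.
2. For every power of two $N\geq2$, there is a specification of size $O(N^5)$, with transcendental phases, that is met by $O(\log N)$ gates. For fixed $q$, every circuit of at most $2^{N/2}$ algebraic $q$-sparse steps meeting it reaches a single state whose LSTAs, EVDDs, and Pauli LIMDDs all have size $2^{\Omega(N)}$ (Theorem 7 and Corollary 8).
3. Every realizable specification of size $S$, given by layered LSTAs in a common order, is met by a circuit verifiable with LSTAs of size $2^{O(S)}$. Polynomial size suffices if there are polynomially many input states (Proposition 10). The exponent $1/2$ in the first result is optimal for its amplitude count, and the second result fails without a length restriction (Propositions 11 and 12).

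The proofs view each intermediate amplitude as a linear function of the input. At first, each function depends on at most one coordinate. At the end, some function depends on all of them. We examine one of intermediate support, as is done with clauses in resolution-width lower bounds [4]. The main work is to construct a linear-size family of inputs on which every such function takes exponentially many values, whatever its complex coefficients.

## 2 Preliminaries

For complex functions $r,f$ on a common finite domain, put $\langle r,f\rangle=\sum_x r(x)f(x)$, without conjugation. We write $\operatorname{supp} r$ for the set where $r$ is nonzero, and $\oplus$ for bitwise addition modulo $2$.

### 2.1 Quantum states and automata

A state of $m$ qubits is a unit vector $f\colon\{0,1\}^m\to\mathbb C$. Its arguments are *addresses* and its values are *amplitudes*. For a set $L$ of states, $\operatorname{Amp}(L)$ is the set of all amplitudes occurring in $L$.

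A qubit order turns $f$ into a perfect binary tree with qubit names at internal nodes and amplitudes at leaves. A *residual* at depth $i$ is a function obtained from $f$ by fixing the first $i$ qubits.

An LSTA [1] has finitely many states, some of them initial, and finitely many transitions
$$p\xrightarrow{K}v(p_0,p_1)\qquad\text{or}\qquad p\xrightarrow{K}a .$$
Here $v$ is a qubit name, $a$ is an amplitude, and $K$ is a finite set of *choices*. Different transitions leaving one state have disjoint choice sets. A tree is accepted if its nodes can be assigned transitions, consistently with labels and children, so that the root uses an initial state and the choice sets on each level have a common element.

Each LSTA $\mathcal A$ below comes with a qubit order, and $\mathcal L(\mathcal A)$ is the set of quantum states whose trees it accepts. Its size $|\mathcal A|$ counts states, transitions, and occurrences of choices on transitions. It is *layered* if each automaton state belongs to one fixed depth.

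We use two facts from [5, Lemma 14 and the construction following it].

- **(R1)** An LSTA accepting $f$ has at least as many states as $f$ has distinct residuals at any one depth.
- **(R2)** Some layered LSTA accepts only $f$ and has size $3\sum_i D_i$, where $D_i$ is the number of distinct residuals of $f$ at depth $i$.

### 2.2 Circuits and certificates

A *step* is a linear isometry between qubit registers. It is *$q$-sparse* if each row of its matrix has at most $q$ nonzero entries. A gate with $k$ target qubits and any number of controls is $2^k$-sparse. Appending ancillas is $1$-sparse. So is any permutation of the basis with phases, which includes the blocks of [5] of any forward-memory width.

A *$q$-circuit* $C$ of length $T$ is a sequence $G_1,\dots,G_T$ of composable $q$-sparse steps. Write $C_t=G_t\cdots G_1$, with $C_0$ the identity.

A *specification* is a pair $(\mathcal P,\mathcal Q)$ of LSTAs over the same qubits. The set reached at time $t$ is $\operatorname{Reach}_t=C_t\,\mathcal L(\mathcal P)$. The circuit *meets* the specification if
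$$\operatorname{Reach}_T\subseteq\mathcal L(\mathcal Q)\otimes|0\cdots0\rangle,$$
where the last factor holds the ancillas, if any.

**Definition 1.** A *certificate* for $C$ and $(\mathcal P,\mathcal Q)$ is a sequence of LSTAs $\mathcal A_0,\dots,\mathcal A_T$, each in its own qubit order, such that
$$\mathcal L(\mathcal P)\subseteq\mathcal L(\mathcal A_0),\qquad G_t\,\mathcal L(\mathcal A_{t-1})\subseteq\mathcal L(\mathcal A_t),\qquad \mathcal L(\mathcal A_T)\subseteq\mathcal L(\mathcal Q)\otimes|0\cdots0\rangle$$
for $1\le t\le T$. Its *cost* is $\max_t|\mathcal A_t|$.

A successful run of the two-ended verifier of [5] yields a certificate, with its blocks and remaining gates as steps. Take the forward automata up to the meeting point and the backward automata after it.

**Lemma 2.** *Every LSTA accepting all of $\operatorname{Reach}_t$, in any qubit order, has size at least $|\operatorname{Amp}(\operatorname{Reach}_t)|$. Every certificate has at least this cost.*

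*Proof.* Each amplitude needs its own leaf transition. In a certificate, induction on $t$ gives $\operatorname{Reach}_t\subseteq\mathcal L(\mathcal A_t)$. ∎

### 2.3 The Deutsch–Jozsa test

Let $n\ge1$, $X=\{0,1\}^n$, and $N=2^n$. We use one *flag* qubit followed by $n+1$ *data* qubits, whose addresses are written $(\beta,x)\in\{0,1\}\times X$. Let $u$ be the uniform data state.

The $2$-circuit $\mathsf D_n$ applies a Hadamard gate to every data qubit, flips the flag if all data qubits are $0$, and applies the Hadamard gates again. It has $2n+3$ gates and computes
$$I\otimes\bigl(I-|u\rangle\langle u|\bigr)+\mathrm{NOT}\otimes|u\rangle\langle u| .\tag{1}$$
Thus it flips the flag on $u$, and it fixes every input whose data amplitudes sum to zero.

## 3 Exponential growth in every circuit

We now give a specification that $\mathsf D_n$ meets and that no circuit of sparse steps meets with a small certificate.

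**Theorem 3.** *For every $\varepsilon>0$ there is an integer $b$ with the following property. For each positive multiple $n$ of $b$, there is a specification $(\mathcal P_n,\mathcal Q_n)$ on $n+2$ qubits such that:*

1. *both automata are layered, have size $O(n)$ with a constant depending on $\varepsilon$, and use only the amplitudes $0$ and $\pm2^{-(n+1)/2}$;*
2. *$\mathsf D_n$ meets the specification;*
3. *for $q\le2^n$, every $q$-circuit meeting the specification has a time $t$ with*
$$|\operatorname{Amp}(\operatorname{Reach}_t)|\ \ge\ \frac{2^{(1/2-\varepsilon)n}}{\sqrt{2q}} .$$

*In particular, every certificate for every such circuit has at least this cost.*

We first construct the sign patterns used as inputs, then the automata, and finally a linear function that takes many values on them.

### 3.1 Sign patterns with many sums

Fix $b\ge1$ and $n=bd$. Put $\Gamma=\{0,1\}^b$, and view $X$ as the set $\Gamma^d$ of strings of $d$ *digits*.

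A *comb* is specified by a *spine* $a\in\Gamma^d$, sign functions $e_j,s_j\colon\Gamma\to\{\pm1\}$ for $1\le j\le d$, and a sign $e_*$. It is the function $\varphi\colon X\to\{\pm1\}$ with $\varphi(a)=e_*$ and
$$\varphi(x)=e_j(x_j)\prod_{i>j}s_i(x_i)\qquad\text{if $j$ is the first position with }x_j\ne a_j .$$
All subtrees leaving the spine share the background signs $s_i$, and the sign of each such subtree can be flipped separately.

Large sums alone would not imply many different sums, because the coefficients may have very different magnitudes. The next proof therefore keeps track of how many sums fit into a short interval.

**Lemma 4.** *Let $r\colon X\to\mathbb C$ have support size $k$. As $\varphi$ ranges over the combs, $\langle r,\varphi\rangle$ takes at least*
$$\left(\frac{k}{(86(b+1))^d}\right)^{1/2}$$
*values. For $b=2$, it also takes at least $\bigl(k\,(8/19)^d\bigr)^{1/5}$ values.*

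*Proof.* Compose $r$ with a real-linear map $\mathbb C\to\mathbb R$ that kills none of its nonzero values. This preserves the support and, since combs are real, cannot increase the number of sums. We may thus assume that $r$ is real.

We choose $s_d,s_{d-1},\dots,s_1$ in this order. Regard digit strings of length at most $d$ as nodes of a tree. For a leaf $v\in\Gamma^d$, put $\sigma(v)=r(v)$ and $V(v)=\{r(v)\}$. For $v\in\Gamma^j$ with $j<d$, put
$$\sigma(v)=\sum_{c\in\Gamma}s_{j+1}(c)\,\sigma(vc),$$
$$V(v)=\Bigl\{\xi+\sum_{c\ne a}e(c)\,\sigma(vc)\ :\ a\in\Gamma,\ \xi\in V(va),\ e\colon\Gamma\to\{\pm1\}\Bigr\}.$$
Unfolding this recursion shows that every element of $V(\mathrm{root})$ equals $\langle r,\varphi\rangle$ for some comb.

The *weight* $w(v)$ is the largest size of a subset of $V(v)$ of diameter less than $2|\sigma(v)|$. We set $w(v)=0$ if $\sigma(v)=0$. Exactly $k$ leaves have weight $1$, and the others have weight $0$. It suffices to bound the weight of the root from below.

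*Combining children.* Suppose that $s_d,\dots,s_{j+2}$ have been chosen, and let $v\in\Gamma^j$. List its children by weight, as $w_1\ge w_2\ge\cdots$. Fix $m$ with $w_m>0$. Let $0<\tau_1\le\dots\le\tau_m$ be the values of $|\sigma|$ at the first $m$ children, sorted increasingly. For $1\le\ell\le m$, we claim that
$$|\sigma(v)|\ge\tau_1+\dots+\tau_\ell\quad\Longrightarrow\quad w(v)\ge\ell\,w_m .\tag{2}$$

Let $va$ be the child corresponding to $\tau_1$. Then $V(va)$ contains a set $W$ of $w_m$ points with diameter less than $2\tau_1$. Choose $e$ so that the children corresponding to $\tau_2,\dots,\tau_\ell$ contribute negatively, and then flip their signs one at a time. This produces $\ell$ translates of $W$ inside $V(v)$. Successive translates are shifted by $2\tau_i\ge2\tau_1$, so they are disjoint. Their union has diameter less than $2(\tau_1+\dots+\tau_\ell)$, which proves (2).

*Choosing the signs.* Take $s_{j+1}$ uniformly at random, and put $\rho^2=\sum_c\sigma(vc)^2$. Then $\mathbb E\,\sigma(v)^2=\rho^2$ and $\mathbb E\,\sigma(v)^4\le3\rho^4$. The Paley–Zygmund inequality gives
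$$\Pr\bigl[\,|\sigma(v)|\ge\rho/2\,\bigr]\ \ge\ \frac{(3/4)^2}{3}=\frac3{16}.$$

If $m\ge4$, take $\ell=\lfloor\sqrt m/2\rfloor\ge\sqrt m/4$. By sorting and the Cauchy–Schwarz inequality,
$$\tau_1+\dots+\tau_\ell\le\frac\ell m\sum_{i\le m}\tau_i\le\frac{\ell}{\sqrt m}\,\rho\le\frac\rho2 .$$
If $m<4$, take $\ell=1\ge\sqrt m/4$. Whatever the other signs are, one of the two signs of the term $\tau_1$ gives $|\sigma(v)|\ge\tau_1$.

In both cases, (2) yields $w(v)\ge\sqrt m\,w_m/4$ with probability at least $3/16$. Hence $\mathbb E\,w(v)^2\ge 3m\,w_m^2/256$ for every $m$, trivially so when $w_m=0$. It follows that
$$\sum_{c\in\Gamma}w(vc)^2\ \le\ \frac{256}3\Bigl(\sum_{m=1}^{2^b}\frac1m\Bigr)\mathbb E\,w(v)^2\ \le\ 86(b+1)\,\mathbb E\,w(v)^2 .$$
Sum this inequality over $v\in\Gamma^j$. For some choice of $s_{j+1}$, the sum of squared weights drops by a factor of at most $86(b+1)$ from depth $j+1$ to depth $j$. After $d$ such choices, $w(\mathrm{root})^2\ge k/(86(b+1))^d$.

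*The case $b=2$.* Apply (2) with $\ell=m=1$ and with $\ell=m=2$. Conditioning on all other signs shows that its hypothesis holds with probability at least $1/2$ and $1/4$, respectively. Thus $\mathbb E\,w(v)^5\ge\max\{w_1^5/2,\ 8w_2^5\}$, and
$$\sum_c w(vc)^5\le w_1^5+3w_2^5\le\tfrac{19}8\,\mathbb E\,w(v)^5 .$$
The same induction with fifth powers gives the second bound. ∎

### 3.2 The specification

**The states.** For a comb $\varphi$ and a shift $z\in X$, define the data state
$$\psi_{\varphi,z}(\beta,x)=\frac{(-1)^\beta\,\varphi(x\oplus\beta z)}{\sqrt{2N}} .$$
Its amplitudes sum to zero. Let $B$ be the set of these *balanced* states, and let $U=\{u\}$. The specification is
$$\mathcal L(\mathcal P_n)=|0\rangle\otimes(B\cup U),\qquad \mathcal L(\mathcal Q_n)=\bigl(|0\rangle\otimes B\bigr)\cup\bigl(|1\rangle\otimes U\bigr).\tag{3}$$
By (1), the circuit $\mathsf D_n$ meets it.

**The automata.** Order the qubits as flag, $\beta$, $x$. Each automaton has one initial state for $B$ and one for $U$. Each initial state sends the unused flag value to a chain of states generating the zero subtree. A second chain generates $u$.

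In the part for $B$, a state records its depth, the bit $\beta$, the bits read so far of the current digit, and a *mode* in $\{\mathrm{spine},+1,-1\}$. The mode starts as $\mathrm{spine}$. The first $b-1$ levels of a digit have a single choice and only store the bit read.

On the last level of digit $j$, the common choice is a tuple $(a_j,z_j,e_j,s_j)$. For each of the two children, the digit $x_j$ is now known. With $c=x_j\oplus\beta z_j$, the mode of that child is determined as follows:

- mode $\mathrm{spine}$ is kept if $c=a_j$, and becomes $e_j(c)$ otherwise;
- mode $\pm1$ is multiplied by $s_j(c)$.

At the leaf level, the common choice is $e_*$, which replaces the mode $\mathrm{spine}$. The leaf is labeled by the mode times $(-1)^\beta/\sqrt{2N}$.

Every state has exactly one transition for each choice of its level, and the choice sequences generate exactly the states $\psi_{\varphi,z}$. The numbers of states and choices per level depend only on $b$. Both automata therefore have size $O(n)$.

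Language inclusion does not prescribe which input goes to which output. The next lemma shows that the flag must nevertheless be computed correctly.

**Lemma 5.** *Let $B$ and $U$ be disjoint finite sets of states with $B=-B$ and $U\cap(-U)=\emptyset$. A circuit meeting a specification of the form (3) maps $|0\rangle\otimes B$ onto $|0\rangle\otimes B$, and $|0\rangle\otimes U$ onto $|1\rangle\otimes U$, with all ancillas zero.*

*Proof.* If $f\in|0\rangle\otimes B$, then both $C_Tf$ and $-C_Tf$ satisfy the postcondition. This is possible only in its $B$-part. Since $C_T$ is injective and $B$ is finite, these images exhaust the $B$-part. The remaining inputs must go bijectively to the $U$-part. ∎

The lemma applies to our sets, because negating $e_*$ and every $e_j$ negates a comb.

### 3.3 Rows of intermediate support and proof

For $r\colon\{0,1\}\times X\to\mathbb C$ and $z\in X$, put
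$$\partial_zr(x)=r(0,x)-r(1,x\oplus z).$$
If $\partial_zr=0$ for every $z$, then $r$ is constant. Moreover,
$$\langle r,\psi_{\varphi,z}\rangle=\frac{\langle\partial_zr,\varphi\rangle}{\sqrt{2N}} .\tag{4}$$

**Lemma 6.** *Let $q\le N$, and let $R_0,\dots,R_T$ be sets of functions $\{0,1\}\times X\to\mathbb C$ such that:*

- *every member of $R_0$ has support size at most $1$;*
- *for $t\ge1$, every member of $R_t$ is a linear combination of at most $q$ members of $R_{t-1}$;*
- *$R_T$ contains a nonzero constant function.*

*Then $|\operatorname{supp}\partial_zr|>N/(2q)$ for some $t$, some $r\in R_t$, and some $z\in X$.*

*Proof.* Take the least $t$ for which some $r\in R_t$ has support size $k>N/q$. Such a $t$ exists by the third condition and is positive by the first. By the second condition and minimality, $k\le N$.

Let $k_\beta$ be the support size of $r(\beta,\cdot)$. The number of pairs $(x,x')$ for which exactly one of $r(0,x)$ and $r(1,x')$ is nonzero equals
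$$k_0(N-k_1)+k_1(N-k_0)=kN-2k_0k_1\ \ge\ kN-\frac{k^2}2\ \ge\ \frac{kN}2 .$$
At least $k/2$ of these pairs have the same value $z=x\oplus x'$. Each of them gives a different point in the support of $\partial_zr$. ∎

*Proof (of Theorem 3).* Choose $b$ with $\log_2(86(b+1))\le2\varepsilon b$. The first two claims were shown in Section 3.2.

Let $C$ be a $q$-circuit meeting the specification. The *row* of an address $o$ at time $t$ is the function
$$r(\beta,x)=\bigl(C_t|0,\beta,x\rangle\bigr)(o).$$
On input $|0\rangle\otimes\psi$, the amplitude at $o$ is $\langle r,\psi\rangle$. Let $R_t$ be the set of rows at time $t$. The first two conditions of Lemma 6 hold because $C_0$ is the identity and the steps are $q$-sparse.

For the third condition, take a final address with flag $1$ and all ancillas zero. By Lemma 5, its row $r$ vanishes on $B$ and not on $u$. Compare two combs with spine $a$ that differ only in $e_*$. Equation (4) gives $\partial_zr(a)=0$. Since $a$ and $z$ are arbitrary, $r$ is a nonzero constant.

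Lemma 6 now provides a time $t$, a row $r\in R_t$, and a shift $z$ with $|\operatorname{supp}\partial_zr|>N/(2q)$. By (4) and Lemma 4, the amplitude at the address of this row takes at least
$$\left(\frac{N}{2q\,(86(b+1))^{n/b}}\right)^{1/2}\ \ge\ \frac{2^{(1/2-\varepsilon)n}}{\sqrt{2q}}$$
values on $\operatorname{Reach}_t$. The bound on certificates follows from Lemma 2. ∎

The constant in the automaton size grows quickly with $b$, but large digits serve only to improve the exponent. Already for $b=2$, the second part of Lemma 4 gives $2^{n/14}/(2q)^{1/5}$ amplitudes.

The proof also uses little about the output. It needs one address whose amplitude is zero on all balanced inputs and nonzero on the uniform input. The amplitude bound thus holds for every exact computation of the flag, even one that leaves arbitrary garbage in the other qubits.

## 4 Growth within a single state

Theorem 3 counts amplitudes across a set of states. A verifier might try to avoid this count by using symbolic amplitudes [6], by identifying states up to a scalar, or by treating the inputs separately with edge weights. We now place the growth inside one state.

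The *multiplicative rank* $\mu(f)$ of a state $f$ is the rank of the subgroup of $\mathbb C^\times$ generated by its nonzero amplitudes. It does not depend on the qubit order. In this section, sizes are measured in $N=2^n$, so $\mathsf D_n$ has only $O(\log N)$ gates.

**Theorem 7.** *Let $\alpha=(\alpha_x)_{x\in X}$ be complex numbers of modulus $1$. There is a specification $(\mathcal P^\alpha_n,\mathcal Q^\alpha_n)$ of layered LSTAs of size $O(N^5)$, met by $\mathsf D_n$ acting on $n+2$ of its qubits, with the following property.*

*Let $q\le N$, and let $C$ be a $q$-circuit of length $T$ meeting the specification. If the $\alpha_x$ are algebraically independent over the field generated by the entries of the steps of $C$, then some reachable state $f$ satisfies*
$$\mu(f)\ >\ \min\left\{2^{\lfloor N/(4q)\rfloor-2},\ \frac{2^N}{2N^2(T+1)}\right\}.$$

**Corollary 8.** *Fix $q$, and take $\alpha_x=e^{\mathrm i\sqrt{p_x}}$ for distinct primes $p_x$. Every $q$-circuit with algebraic entries and length at most $2^{N/2}$ that meets $(\mathcal P^\alpha_n,\mathcal Q^\alpha_n)$ reaches a state $f$ such that, in every qubit order:*

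- *each LSTA accepting a nonzero multiple of $f$ has $2^{\Omega(N)}$ states;*
- *each EVDD and each Pauli LIMDD for $f$ has $2^{\Omega(N)}$ nodes.*

*Proof.* The algebraic numbers $\mathrm i\sqrt{p_x}$ are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, their exponentials are algebraically independent over the algebraic numbers. Theorem 7 gives a reachable $f$ with $\mu(f)=2^{\Omega(N)}$.

Every nonzero multiple of $f$ has at least $\mu(f)$ distinct amplitudes, so (R1) at the leaf level gives the first claim. In an EVDD or Pauli LIMDD, every amplitude is a product of scalar edge labels and a power of $\mathrm i$ (see [14] for the definitions). Hence $\mu(f)$ is at most the number of edges. ∎

The first claim covers symbolic LSTAs, since substituting values for their variables gives an ordinary LSTA with the same states.

Theorem 7 also applies to rewriting with arbitrary complex gates. A circuit equivalent to $\mathsf D_n$ meets the specification for every $\alpha$, and for any one circuit almost every $\alpha$ satisfies the independence hypothesis.

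### 4.1 The specification

**The states.** Add a register with addresses $y\in Y=\{0,1\}^N$, and put $\omega=e^{\pi\mathrm i/N}$. For $a=(a_0,\dots,a_N)\in\mathbb Z_{2N}^{N+1}$, let
$$g_a(y)=\omega^{a_0+a_1y_1+\dots+a_Ny_N}.$$
For $z\in X$ and a family $A=(a^x)_{x\in X}$ of such vectors, define
$$\psi_{A,z}(\beta,x,y)=\lambda\,(-1)^\beta\,\alpha_{x'}\,g_{a^{x'}}(y),\qquad x'=x\oplus\beta z,\qquad\lambda=(2N\cdot2^N)^{-1/2}.$$

Let $B$ be the set of these states, and let $U=\{u\otimes|y\rangle:y\in Y\}$. Append $N(N+1)$ *padding* qubits in state $|+\rangle$ to every state. We omit them from the notation. The specification is again given by (3).

For each fixed $y$, the amplitudes of $\psi_{A,z}$ sum to zero, so $\mathsf D_n$ meets the specification. Adding $N$ to every $a^x_0$ negates $\psi_{A,z}$, so Lemma 5 applies.

**The automata.** Read the flag, $\beta$, and $x$ first. The common choices on the levels of $x$ are the bits of $z$, and the automaton stores $x'$. It also keeps an exponent modulo $2N$, initially $\beta N$.

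Index the padding qubits by pairs $(l,\xi)\in\{0,\dots,N\}\times X$. Those with $l=0$ come next. Then, for $l=1,\dots,N$, read and store $y_l$, followed by the padding qubits with first index $l$.

At padding qubit $(l,\xi)$, the common choice is $a^\xi_l$. A state with $x'=\xi$ adds $a^\xi_ly_l$ to its exponent, where $y_0=1$. The other states keep their exponents. Both children receive the same state. The leaf label is $\alpha_{x'}$ times the stored power of $\omega$, suitably normalized.

For $U$, the common choice at level $y_l$ selects the nonzero child. There are $O(N^2)$ levels, each with $O(N^2)$ states and $O(N)$ choices, so the size is $O(N^5)$.

### 4.2 Independent amplitudes and proof

For $r\colon\{0,1\}\times X\times Y\to\mathbb C$, define its *sections*
$$r_{z,x}(y)=r(0,x,y)-r(1,x\oplus z,y).$$
Let $\|r\|_z$ be the number of $x\in X$ with $r_{z,x}\ne0$. For fixed $z$ and $A$, let $\mathbf v(r)\in\mathbb C^X$ have coordinates $\mathbf v(r)_x=\langle r_{z,x},g_{a^x}\rangle$. Then
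$$\langle r,\psi_{A,z}\rangle=\lambda\sum_{x\in X}\mathbf v(r)_x\,\alpha_x .\tag{5}$$

For a nonzero $h\colon Y\to\mathbb C$, the number $\omega^{-a_0}\langle h,g_a\rangle$ is the value at $(\omega^{a_1},\dots,\omega^{a_N})$ of a nonzero polynomial of degree at most $N$. Each argument ranges over $2N$ values. For uniformly random $a$, the Schwartz–Zippel lemma [11] therefore gives
$$\Pr\bigl[\langle h,g_a\rangle=0\bigr]\le\tfrac12 .\tag{6}$$

**Lemma 9.** *Fix $z\in X$ and an integer $k\ge1$. Suppose that $\|r'\|_z>2k$, and that $\|r-cr'\|_z>2k$ for every $c\in\mathbb C$. For uniformly random $A$, the vectors $\mathbf v(r)$ and $\mathbf v(r')$ are linearly dependent with probability at most $2^{1-k}$.*

*Proof.* Reveal $a^x$ for $k$ indices $x$ with $r'_{z,x}\ne0$. By (6), except with probability at most $2^{-k}$, one of them has $\mathbf v(r')_x\ne0$.

In that case, dependence requires $\mathbf v(r-cr')=0$ for $c=\mathbf v(r)_x/\mathbf v(r')_x$. This $c$ is determined by the revealed data. At least $k$ nonzero sections of $r-cr'$ have unrevealed indices. By (6) and independence, the corresponding coordinates all vanish with probability at most $2^{-k}$. ∎

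If all multiplicative ranks are small, Lemma 9 forces every row to lie near zero or near a multiple of one of a few rows. A suitable vector on the $y$-register cancels those few rows, and Lemma 6 then gives a contradiction.

*Proof (of Theorem 7).* Put $k=\lfloor N/(4q)\rfloor$, and let $s$ be the largest multiplicative rank of a reachable state. The inputs from $B$ have transcendental amplitudes, so $s\ge1$. Suppose, for a contradiction, that
$$s\le2^{k-2}\qquad\text{and}\qquad 2sN^2(T+1)\le2^N .$$

The row of an address $o$ at time $t$ is now $r(\beta,x,y)=(C_t|0,\beta,x,y\rangle)(o)$, with the padding understood. Its values lie in the field $F$ generated by $\sqrt2$, $\omega$, and the entries of the steps. The $\alpha_x$ remain algebraically independent over $F$.

*Few centers.* Fix $t$ and $z$. Build a list of *centers* among the rows at time $t$. Add a row $r$ whenever $\|r\|_z>2k$ and $\|r-cr'\|_z>2k$ for all earlier centers $r'$ and all $c\in\mathbb C$. When no row can be added, every row $r$ at time $t$ satisfies
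$$\|r\|_z\le2k\qquad\text{or}\qquad\|r-cr'\|_z\le2k\ \text{ for some center $r'$ and some }c\in\mathbb C.\tag{7}$$

We claim that there are fewer than $2s$ centers. Otherwise, consider the first $2s$. By Lemma 9, the expected number of pairs with dependent vectors $\mathbf v$ is at most $\binom{2s}2\,2^{1-k}<s$. Fix $A$ with at most $s-1$ such pairs, and discard one center from each pair. At least $s+1$ centers remain, and their vectors in $F^X$ are pairwise linearly independent.

By (5), the corresponding amplitudes of $C_t(|0\rangle\otimes\psi_{A,z})$ are nonzero, pairwise nonproportional linear forms in $\alpha$ over $F$. They are pairwise nonassociate irreducible elements of the polynomial ring $F[\alpha]$. Unique factorization makes them multiplicatively independent. This contradicts the definition of $s$ and proves the claim.

*Canceling the centers.* For every $t$, every $z$, and every center $r'$ chosen for $(t,z)$, collect the $N$ sections $r'_{z,x}$. This gives fewer than $(T+1)\cdot N\cdot2s\cdot N\le2^N$ vectors in $\mathbb C^Y$. Hence some nonzero $h\in\mathbb C^Y$ satisfies $\langle r'_{z,x},h\rangle=0$ for all of them.

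For any row $r$, put
$$r^h(\beta,x)=\sum_{y\in Y}r(\beta,x,y)\,h(y).$$
Then $\partial_zr^h(x)=\langle r_{z,x},h\rangle$. By (7) and the choice of $h$,
$$|\operatorname{supp}\partial_zr^h|\le2k\le\frac N{2q}\qquad\text{for all times, all rows $r$, and all }z.\tag{8}$$

*The contradiction.* Let $R_t$ consist of the functions $r^h$ for rows $r$ at time $t$. These sets satisfy the first two conditions of Lemma 6, since initial rows have support size at most $1$ and $r\mapsto r^h$ is linear.

The vector $C_T(|0\rangle\otimes u\otimes h)$ is nonzero. By Lemma 5 and linearity, it is supported on addresses with flag $1$. Let $r$ be the row of an address in its support, so that $r^h\ne0$. By Lemma 5, this row vanishes on $B$.

Adding $N$ to $a^x_0$ negates only the term with index $x$ in (5). It follows that $\langle r_{z,x},g_a\rangle=0$ for all $z$, $x$, and $a$. By (6), every section of $r$ is zero. Thus $r^h$ is a nonzero constant, and Lemma 6 contradicts (8). ∎

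## 5 Upper bounds

We now determine how much room remains in these lower bounds.

### 5.1 Arbitrary specifications

The examples in [5] have a single input state. Once the circuit may be chosen, a superpolynomial bound needs superpolynomially many inputs. The construction below adapts the sequential preparation of matrix product states [10].

**Proposition 10.** *Let $\mathcal P$ and $\mathcal Q$ be layered LSTAs of size at most $S$ in a common qubit order, and let $M=|\mathcal L(\mathcal P)|\ge1$. Suppose that some circuit meets $(\mathcal P,\mathcal Q)$. Then so does an ancilla-free circuit of gates on at most two qubits whose length, and the cost of some certificate, are polynomial in $S$ and $M$. In particular, both are $2^{O(S)}$.*

*Proof.* Let $f_1,\dots,f_M$ be the inputs, and let $f'_1,\dots,f'_M\in\mathcal L(\mathcal Q)$ be their images under the given circuit, with ancillas removed. The two families have the same inner products. Let $m\le S$ be the number of qubits. Call the last $h=\min\{m,\lceil\log_2(MS)\rceil\}$ qubits the *workspace*.

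We reset qubits $i=m-h,\dots,1$ to zero, in this order, in all $M$ states at once. When qubit $i$ is treated, all earlier gates have acted only on qubits after $i$. By (R1), each state therefore still has at most $S$ residuals at depth $i-1$. Together these residuals span a space of dimension at most $MS\le2^h$. The qubits between $i$ and the workspace are already zero. A unitary on qubit $i$ and the workspace can thus map this space into the subspace where qubit $i$ is zero.

This unitary is an exact product of $2^{O(h)}$ gates on at most two of those qubits [3]. While they are applied, each state has at most $S$ residuals at every depth up to $i-1$. Each residual at depth $i-1$ has at most $2^{h+1}$ nonzero entries. Hence there are at most $S2^{h+1}+1$ residuals at every greater depth.

Compress the family $f'_1,\dots,f'_M$ in the same way. The two compressed families have equal inner products, so a unitary on the workspace maps one to the other. During its decomposition into gates, each state has at most $2^h$ nonzero amplitudes. The required circuit consists of the first compression, this unitary, and the inverse of the second compression.

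By (R2), every reached set is the language of a disjoint union of $M$ automata of size $O(mS2^h)$. These unions form a certificate, and $2^h\le2MS$.

Finally, an input is determined by an initial state and one choice per level. The numbers of options for these selections sum to at most $S$, so $M\le2^S$. ∎

Together with Theorem 3, this settles the worst case. For specifications of size $S$ and the best circuit of two-qubit gates, the least certificate cost is $2^{\Theta(S)}$.

### 5.2 The two hard specifications

The exponent $1/2$ in Theorem 3 reflects the usual square-root bound for the discrepancy of a random coloring (see, e.g., [13]).

**Proposition 11.** *Fix $b$, and let $q$ be a power of two with $2\le q\le N$. Some $q$-circuit meets $(\mathcal P_n,\mathcal Q_n)$ and has $|\operatorname{Amp}(\operatorname{Reach}_t)|=O\bigl(\sqrt{n2^n/q}\bigr)$ at all times.*

*Proof.* Define $j$ by $2^j=4N/q$. First apply a permutation of the $2N$ data addresses as one step. Then apply Hadamard gates to the last $j$ data qubits.

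Controlled on those $j$ qubits being zero, apply the analog of (1) to the flag and the other $n+1-j$ data qubits. This step is $q$-sparse. It fixes the transformed balanced states and flips the flag of the transformed uniform state. Undoing the Hadamard gates and the permutation gives a circuit meeting the specification.

Choose the permutation uniformly at random. After $i\le j$ Hadamard gates, an amplitude of a balanced input with flag $0$ has the form $(Z-Z')/\sqrt{2N\cdot2^i}$. Each of $Z$ and $Z'$ is a sum of at most $2^j$ entries drawn without replacement from $N$ copies of $1$ and $N$ copies of $-1$.

By Hoeffding's inequality for sampling without replacement [8], such a sum exceeds $\theta$ in modulus with probability at most $2\exp(-\theta^2/2^{j+1})$. There are $2^{O(n)}$ combinations of input, address, and $i$. For some permutation, all these sums are therefore integers of modulus $O(\sqrt{n2^j})$. The uniform input contributes at most two further amplitudes at each time. ∎

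This proposition bounds the number of amplitudes only. The automata for this circuit may be larger.

**Proposition 12.** *For $0\le j\le N$, there is a $2$-circuit with algebraic entries and length $(2n+3)2^{N-j}$ that meets $(\mathcal P^\alpha_n,\mathcal Q^\alpha_n)$, and whose reachable states each have $O(N^22^j)$ distinct amplitudes.*

*Proof.* For each assignment to the first $N-j$ bits of $y$, apply the gates of $\mathsf D_n$ controlled on that assignment. The whole circuit is equivalent to $\mathsf D_n$.

At any time, $2^j$ values of $y$ are being processed. Since the padding is untouched, they contribute at most $4N2^j$ distinct amplitudes. For every other $y$, the amplitudes are those of the input or the output, and these take at most $2N^2+1$ values. ∎

Taking $j=0$ shows that Corollary 8 needs a length restriction. More generally, the term $2^N/(2N^2(T+1))$ in Theorem 7 is optimal up to a factor polynomial in $N$, in the range where it is the smaller of the two terms and at least $1$.

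## 6 Discussion and future work

The verifier proposed in [5] applies $1$-sparse blocks and $2$-sparse gates. On the specification of Theorem 3, every successful run must therefore construct an exponentially large LSTA. This remains true after any exact rewriting of the circuit, and for every partition into blocks, choice of qubit orders, and meeting point. The theorem concerns verification as a whole. It does not determine how far rewriting can reduce the forward-memory width of an individual block.

Section 4 shows that, under its hypotheses, symbolic amplitudes and multiplicative edge weights do not remove the obstacle. Representations that form *linear combinations* of subtrees, such as matrix product states and synchronized weighted tree automata [2], are not covered by our bounds. Indeed, along $\mathsf D_n$ the states of Section 3 keep bounded Schmidt rank at every depth. Hadamard gates preserve that rank, and the one controlled gate at most doubles it. For this specification, a change of representation thus achieves what no change of circuit can.

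**Open questions.** Is there a small specification for which every circuit of two-qubit gates reaches a state of exponential Schmidt rank in every qubit order? Such an example would extend the lower bound to weighted automata. It would also be useful to obtain Corollary 8 with algebraic input amplitudes. Finally, our proofs rely on a flag amplitude being exactly zero, and we do not know whether a comparable bound holds for circuits that meet a specification only approximately.
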